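# Near Optimality of Linear Plans in Counterfactual Reasoning with Interval Observations

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that data come from a Gaussian linear structural equation model and that some variables are known to lie in given intervals. Cai and Kuroki (2005) found the plan that minimizes the counterfactual variance of a response among plans that are linear in nondescendants of the treatment. This paper compares their plan with all measurable plans based on the same covariates. Assume that the total effect is nonzero and that the observations form a convex event of probability $p>0$, and put $\ell=\log(1/p)$. We prove that the variance under their plan is at most $C(1+\ell)\log^2(e+\ell)$ times the smallest attainable variance, where $C$ is an absolute constant. The bound does not depend on the path diagram, its parameters, or the numbers of covariates and observations. Interval observations can force a ratio of $\ell/3$, so the bound is sharp up to a factor of order $(\log\log(1/p))^2$.

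## 1 INTRODUCTION

Counterfactual questions are often asked about units of which only a range of values is known. An engineer may ask, "Would the lots whose measurements fell in these ranges have been more uniform if the temperature had been adjusted to the raw material?" The ranges describe the actual world, and the adjustment rule, called a plan, describes the counterfactual world. The engineer also needs to know whether a more elaborate rule could have done much better.

Balke and Pearl (1995) evaluated counterfactual distributions in Gaussian linear models, given point observations. Cai and Kuroki (2005) treated interval observations and linear conditional plans. They expressed the counterfactual variance through the total effect and conditional covariances, and minimized it over the coefficients of the plan. Kuroki and Cai (2007) studied nonrecursive models, and Kuroki (2017) allowed several treatments, disjunctive knowledge and non-Gaussian disturbances. The variance formulas in these papers concern linear plans. Near optimality of linear rules is known in minimax estimation (Juditsky and Nemirovski, 2016; Foucart and Paouris, 2023), but the worst-case risk used there differs from the criterion considered here.

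After interval observations, the variables are no longer Gaussian, and the best linear plan need not be the best plan. Let $v_{\rm lin}$ be the optimal variance of Cai and Kuroki (2005), and let $v_{\rm opt}$ be the minimum over all measurable plans based on the same nondescendants. For a Gaussian model with nonzero total effect and a convex observation of probability $e^{-\ell}$, we prove

$$v_{\rm opt}\le v_{\rm lin}\le C(1+\ell)\log^2(e+\ell)\,v_{\rm opt}.\tag{1}$$

Thus their optimality statement extends, up to this factor, from linear plans to all plans. We also show that a factor of order $\ell$ is unavoidable, and that without convexity the ratio can be exponential in $\ell$.

The proof has two parts. A maximum principle over truncated normal distributions reduces (1) to an estimate for one matrix. That estimate follows from stochastic localization and the recently proved Kannan–Lovász–Simonovits inequality. The inequality given by the maximum principle is a Gaussian relative of the logarithmic Brunn–Minkowski inequality (OpenAI, 2026; Liu, Sun and Xiong, 2026), which suggested it, although those results are not used.

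## 2 LINEAR STRUCTURAL EQUATION MODEL

### 2.1 PATH DIAGRAM AND PLANS

We consider a directed acyclic graph on a set $\boldsymbol V$ of variables, with equations

$$V_i=\sum_{V_j\in{\rm pa}(V_i)}\alpha_{v_iv_j}V_j+\epsilon_{v_i}.$$

The disturbances are jointly Gaussian and may be correlated. Let $X$ be a treatment, $Y$ a response, and $\boldsymbol W$ a set of nondescendants of $X$. The total effect $\tau_{yx}$ is obtained by multiplying the coefficients along each directed path from $X$ to $Y$ and adding the results. We assume $\tau_{yx}\ne0$, since otherwise no plan affects $Y$.

**DEFINITION 1 (CONVEX OBSERVATION)**

A convex observation is an event $\mathcal E=\{\boldsymbol R\in\mathcal C\}$ of probability $p>0$, where $\boldsymbol R\subset\boldsymbol V$ and $\mathcal C$ is convex. □

Interval observations $\boldsymbol r_1\le\boldsymbol R\le\boldsymbol r_2$ are a special case. The set $\boldsymbol R$ may contain $X$ and $Y$.

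**DEFINITION 2 (PLAN)**

A plan replaces the equation for $X$ by $X=g(\boldsymbol W)$, where $g$ is measurable. It is linear if $g(\boldsymbol W)=x_0+\boldsymbol a\boldsymbol W$. □

### 2.2 LOG-CONCAVE DISTRIBUTIONS

The letters $C,c$ denote positive absolute constants, which may change from line to line. A prime denotes transposition, and $\|\cdot\|$ is the operator norm. A distribution is isotropic if it has mean $0$ and covariance $I$. We use the following known results.

**(L1)** Marginals of log-concave functions are log-concave. In particular, the integral of a log-concave function over $(1-t)K_0+tK_1$ is log-concave in $t$ for convex sets $K_0,K_1$ (Prékopa, 1973).

**(L2)** A density equal to $e^{-z'Qz/2}$ times a log-concave function, with $Q\succ0$, has covariance at most $Q^{-1}$ (Brascamp and Lieb, 1976).

**(L3)** An isotropic log-concave variable $\zeta$ on the line has density at most $1$ (Lovász and Vempala, 2007), and hence $E|\zeta|\ge1/4$. Also $\operatorname{ess\,sup}\zeta\ge1$, because $E\eta^2\le2(E\eta)^2$ for nonnegative log-concave $\eta$ (Karlin, Proschan and Barlow, 1961).

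**(L4)** A polytope of standard Gaussian probability $p\le1/2$ has Gaussian surface area at least $\sqrt{2/\pi}\,p$ (Borell, 1975).

**(L5)** A log-concave distribution with covariance $\Sigma$ satisfies ${\rm var}(\varphi)\le C\|\Sigma\|E|\nabla\varphi|^2$ for locally Lipschitz $\varphi$. This is the Kannan–Lovász–Simonovits inequality, of which a proof is presented by Bizeul, Klartag and Lehec (2026).

**(L6)** Let $\xi$ be a bounded random vector. Let $b_t$ and $A_t$ be its conditional mean and covariance given $t\xi+\widetilde B_t$, where $\widetilde B$ is an independent Brownian motion. Then $b_t\to\xi$ and, for a Brownian motion $B$,

$$db_t=A_t\,dB_t,\qquad dA_t=\sum_iM_{i,t}\,dB_{i,t}-A_t^2\,dt.$$

Here $M_{i,t}$ is the conditional mean of $(\xi-b_t)_i(\xi-b_t)(\xi-b_t)'$ (Eldan, 2013; Lee and Vempala, 2017). The mutual information between $\xi$ and $t\xi+\widetilde B_t$ is $\frac12\int_0^tE\,{\rm tr}A_s\,ds$ (Guo, Shamai and Verdú, 2005).

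## 3 COUNTERFACTUAL ANALYSIS

### 3.1 REFORMULATION OF CAI AND KUROKI (2005)

Put $U=Y-\tau_{yx}X$. The actual and counterfactual worlds share their disturbances, and a plan leaves nondescendants of $X$ unchanged. Subtracting the two systems of equations gives the counterfactual response

$$Y^*=U+\tau_{yx}g(\boldsymbol W).$$

The minimum of ${\rm var}(Y^*\mid\mathcal E)$ over linear plans is therefore

$$v_{\rm lin}=\min_{\boldsymbol b}{\rm var}(U-\boldsymbol b\boldsymbol W\mid\mathcal E).\tag{2}$$

For interval observations, this is equation (22) of Cai and Kuroki (2005). The minimum over all plans is

$$v_{\rm opt}=E\{{\rm var}(U\mid\boldsymbol W,\mathcal E)\mid\mathcal E\},\tag{3}$$

which is attained by $g(\boldsymbol W)=x_0-E(U\mid\boldsymbol W,\mathcal E)/\tau_{yx}$.

### 3.2 EXTENSION TO ALL PLANS

We first study normal distributions truncated to a polytope, and return to (2) and (3) in section 3.2.5.

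#### 3.2.1 TRUNCATED NORMAL DISTRIBUTIONS

Fix a bounded polytope $K\subset\mathbb R^n$ with nonempty interior, facets $F_j$ and outer normals $\nu_j$. A *state* $\mu$ is a normal distribution $N(z_0,Q^{-1})$ conditioned on $K$. Let $p(\mu)$ be the probability of $K$ before conditioning, and put $\ell(\mu)=\log(1/p(\mu))$.

Write $f,\bar z,\Sigma$ for the density, mean and covariance of $\mu$. Let $E_j$ be expectation under the normalized restriction of $f$ to $F_j$, and define

$$w_j=\frac1{|\nu_j|}\int_{F_j}f,\qquad m_j=E_j(z-\bar z),\qquad h_j=\nu_j'm_j.$$

The divergence theorem, applied to $(z-\bar z)f$, gives

$$H:=\sum_jw_j\nu_jm_j'=I-Q\Sigma,\qquad T:={\rm tr}H=\sum_jw_jh_j.\tag{4}$$

By (L2), the eigenvalues of $H$ lie in $[0,1)$. We may make invertible affine changes of coordinates, transforming the $\nu_j$ as linear forms. We may also rescale the $\nu_j$, which leaves $w_j\nu_j$ unchanged.

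For a distribution $\rho$ with bounded support, mean $\bar z_\rho$ and covariance $\Sigma_\rho$, put $h_j(\rho)=\operatorname{ess\,sup}_\rho\nu_j'(z-\bar z_\rho)$. Let $D_Q(\rho)$ be its relative entropy with respect to $N(\bar z_\rho,Q^{-1})$. In terms of its density $f_\rho$,

$$D_Q(\rho)=\int f_\rho\log f_\rho+\tfrac12{\rm tr}(Q\Sigma_\rho)-\tfrac12\log\det Q+\tfrac n2\log2\pi.\tag{5}$$

For a vector $u$ of positive weights, define

$$\Psi(Q,u)=\min_\rho\Big\{D_Q(\rho)+\sum_ju_jh_j(\rho)\Big\}\ge0.$$

The minimum exists: a centered minimizing sequence is supported in one compact set, and all terms are weakly lower semicontinuous. The function $\Psi+\frac12\log\det Q$ is finite and concave on an open convex set, so $\Psi$ is continuous. It is nondecreasing in $u$, and shrinking $\rho$ by the factor $1/2$ gives

$$\Psi(Q,u)\le\Psi(Q,u/2)+n\log2.\tag{6}$$

Each state is a minimizer for its own weights:

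$$\Psi(Q,w)=D_Q(\mu)+T,\qquad D_Q(\mu)\le\ell(\mu).\tag{7}$$

To see this, take $\bar z=0$ and $\beta=Qz_0$. Let $Z(\tilde h)$ be the integral of $e^{\beta'z}$ under $N(0,Q^{-1})$ over $\{z:\nu_j'z\le\tilde h_j\text{ for all }j\}$. By (L1), $\log Z$ is concave, and its gradient at $h$ is $w$. Also $D_Q(\mu)=-\log Z(h)$. For centered $\rho$, nonnegativity of relative entropy gives

$$D_Q(\rho)\ge-\log Z(h(\rho))\ge D_Q(\mu)-\sum_jw_j\{h_j(\rho)-h_j\}.$$

This proves the equality in (7). The inequality holds because $\ell(\mu)$ is the relative entropy with respect to $N(z_0,Q^{-1})$, and matching the mean can only reduce it.

Finally,

$$T\le1/2\quad\Longrightarrow\quad\Psi(Q,w)<2.\tag{8}$$

Indeed, take $Q=I$ and $|\nu_j|=1$. Then $\Sigma\succeq I/2$ by (4), so $h_j\ge1/\sqrt2$ by (L3). Hence $\sum_jw_j\le1/\sqrt2<\sqrt{2/\pi}$. By (L4) we have $p(\mu)>1/2$, and (7) gives (8).

#### 3.2.2 ROTATION OF A LOG-CONCAVE VECTOR

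The next argument adapts the comparisons of log-concave and Gaussian norms in Eldan and Lehec (2014) and Bizeul and Klartag (2025). We replace the dimension by a relative entropy, using a formula of the kind given by Eldan, Mikulincer and Zhai (2020).

**LEMMA 1**

Let $\xi$ be isotropic and log-concave with compact support $K$. Suppose that its relative entropy with respect to $N(0,I)$ is at most $D$. Then every orthogonal matrix $O$ satisfies

$${\rm pr}(O\xi\in L_0K)\ge1/2,\qquad L_0=C\log(2+D).$$

**Proof.** In (L6), put $\Delta_t=(1+t)A_t-I$. Then $\Delta_0=0$ and

$$d\Delta_t=(1+t)\sum_iM_{i,t}\,dB_{i,t}-A_t\Delta_t\,dt.$$

The derivative of $(1+t)n-(1+t)^2E\,{\rm tr}A_t$ is $E\,{\rm tr}\Delta_t^2$. Therefore

$$\frac n{1+t}-E\,{\rm tr}A_t=\frac1{(1+t)^2}\int_0^tE\,{\rm tr}\Delta_s^2\,ds.$$

By the information formula in (L6), half the integral of the left side over $[0,t]$ is the relative entropy of $t\xi+\widetilde B_t$ with respect to $N(0,(t^2+t)I)$. This is at most $D$ by data processing. Integrating the right side over $[1,\infty)$ gives

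$$\int_0^1E\,{\rm tr}\Delta_s^2\,ds\le4D.\tag{9}$$

Let $\sigma$ be the first time at which $\|\Delta_t\|=1/4$. For $t\le\sigma\wedge\frac12$, we have $I/2\preceq A_t\preceq5I/4$. For a unit vector $y$, put $M_y=\sum_iy_iM_{i,t}$. Then ${\rm tr}M_y^2$ is the conditional covariance of $y'(\xi-b_t)$ and $(\xi-b_t)'M_y(\xi-b_t)$. The Cauchy–Schwarz inequality and (L5) give ${\rm tr}M_y^2\le C\|A_t\|^3$. By the symmetry of third moments, ${\rm tr}M_y^2=y'\sum_iM_{i,t}^2\,y$. Thus $\sum_iM_{i,t}^2\preceq CI$ on this time interval.

Let $q\ge2$ be an integer. The second derivative of ${\rm tr}\Delta^{2q}$ in a symmetric direction $M$ is at most $2q(2q-1){\rm tr}(\Delta^{2q-2}M^2)$. The drift $-A_t\Delta_t$ does not increase this trace, since $A_t$ commutes with $\Delta_t$. Itô's formula gives, for $t\le1/2$,

$$E\,{\rm tr}\Delta_{t\wedge\sigma}^{2q}\le Cq^2\int_0^tE\{1_{s<\sigma}\,{\rm tr}\Delta_s^{2q-2}\}\,ds.$$

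Using $x^{2q-2}\le64x^{2q}+8^{4-2q}x^2$, equation (9) and Gronwall's inequality, we obtain

$${\rm pr}(\sigma\le t)\le4^{2q}E\,{\rm tr}\Delta_{t\wedge\sigma}^{2q}\le Cq^24^{-q}De^{Cq^2t}.$$

Take $t_0=c/q\le1/2$ with $e^{Cq^2t_0}\le2^q$, and take $q$ to be the integer part of a sufficiently large multiple of $\log(2+D)$. Then ${\rm pr}(\sigma\le t_0)\le1/4$.

We now use a comparison principle. Let $\varphi$ be a finite sublinear function and $G$ a standard normal vector. Let $\widetilde A_t$ be symmetric, adapted and square integrable, and let $\alpha(t)$ be deterministic and square integrable. If $\widetilde A_t^2\preceq\alpha(t)^2I$, then

$$E\varphi\Big(\int\widetilde A_t\,dB_t\Big)\le\Big(\int\alpha^2\Big)^{1/2}E\varphi(G).\tag{10}$$

The reverse inequality holds if $\widetilde A_t^2\succeq\alpha(t)^2I$. Both statements follow from Itô's formula for $E\varphi(z+(\int_t^\infty\alpha^2)^{1/2}G)$, which is convex in $z$.

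Let $\|z\|_K=\inf\{r>0:z\in rK\}$ and $m=E\|G\|_K$. On $[0,t_0]$, take $\widetilde A_t=A_t$ before $\sigma$ and $\widetilde A_t=I$ afterwards. Since $b_{t_0\wedge\sigma}\in K$, the reverse of (10) gives

$$\tfrac12\sqrt{t_0}\,m\le E\|b_{t_0\wedge\sigma}+B_{t_0}-B_{t_0\wedge\sigma}\|_K\le1+\tfrac14\sqrt{t_0}\,m.$$

Hence $m\le4/\sqrt{t_0}$.

For $t>t_0$, take $\widetilde A_t=A_t$, which is at most $I/t$ by (L2). The vector $\tilde\xi=\int_0^\infty\widetilde A_t\,dB_t$ equals $\xi$ when $\sigma>t_0$. By (10),

$$E\|O\tilde\xi\|_K\le(2t_0+1/t_0)^{1/2}m\le6/t_0.$$

Markov's inequality now gives ${\rm pr}(\|O\xi\|_K>24/t_0)\le1/4+1/4$. □

#### 3.2.3 SIGNED SUMS OVER FACETS

Fix signs $\varepsilon_j\in\{-1,1\}$, and define the signed version of (4) by

$$J=\sum_j\varepsilon_jw_j\nu_jm_j'.$$

To pass from integrals over facets to volume integrals, we use disjoint exterior prisms, as in Nazarov (2003).

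**LEMMA 2**

If a state $\mu$ is isotropic and $T\ge1/2$, then the sum of the singular values of $J$ is at most $C_1T\log(2+\ell(\mu))$, where $C_1$ is an absolute constant.

**Proof.** Take $|\nu_j|=1$ and put $S=\sum_jw_j$. By (L3), $h_j\ge1$, so $S\le T$. Extend $f$ to $\mathbb R^n$ by its formula $f(z)\propto\exp(\beta'z-z'Qz/2)$. Here $Q=I-H$. The divergence theorem gives $\beta=\sum_jw_j\nu_j$, so $|\beta|\le S$.

Let $K_r$ be the set of points within distance $r$ of $K$. The function $r\mapsto\int_{K_r}f$ is log-concave, and has value $1$ and right derivative $S$ at zero. Thus $\int_{K_{1/S}}f\le e$.

The normalized restriction $\mu^+$ of $f$ to $K_{1/S}$ is therefore log-concave and satisfies $\mu^+\ge\mu/e$. Its marginal in each unit direction gives mass at least $3/(4e)$ to $[-2,2]$. By (L3), its covariance is at most $CI$. It follows from (L5) and Chebyshev's inequality that

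$$E_{\mu^+}(1+\varphi)^2\le C(1+a)^2\tag{11}$$

whenever $\varphi\ge0$ is $1$-Lipschitz and $\mu(\varphi\le a)\ge1/2$.

For $z\in F_j$, put $k_j(z)=S+h_j+|Hz|\ge1$. For $0<u\le1/k_j(z)$,

$$\log\frac{f(z+u\nu_j)}{f(z)}=u(\beta'\nu_j-h_j+\nu_j'Hz)-\tfrac12u^2\nu_j'Q\nu_j\ge-\tfrac32.$$

The points $z+u\nu_j$ lie in $K_{1/S}$. The prisms they form over the relative interiors of different facets are disjoint, because $z$ is the nearest point of $K$. Also $\varphi(z)\le1+\varphi(z+u\nu_j)$. Integrating over these prisms and using (11) gives $\sum_jw_jE_j(\varphi^2/k_j)\le C(1+a)^2$. By the Cauchy–Schwarz inequality,

$$\sum_jw_jE_j\varphi\le C(1+a)\sqrt P,\qquad P:=\sum_jw_jE_jk_j.\tag{12}$$

Apply (12) first to $\varphi(z)=|Hz|$. Since $E_\mu|Hz|^2={\rm tr}H^2\le T$, we may take $a=\sqrt{2T}$. Then

$$P\le T^2+T+C(1+\sqrt T)\sqrt P.$$

As $T\ge1/2$, this gives $P\le CT^2$.

Next let $O$ be orthogonal and put $\varphi_\pm(z)={\rm dist}(\pm Oz,L_0K)$. Among normal distributions, the one with the moments of $\mu$ minimizes the relative entropy of $\mu$. So Lemma 1 applies with $D=\ell(\mu)$, and (12) holds for $\varphi_\pm$ with $a=0$. Since $|\nu_j'Oz|\le L_0h_j+\varphi_+(z)+\varphi_-(z)$,

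$$\sum_j\varepsilon_jw_j\nu_j'Om_j\le L_0T+CT.$$

The maximum of the left side over $O$ is the sum of the singular values of $J$. □

#### 3.2.4 A MAXIMUM PRINCIPLE

Fix $0<\delta\le1/2$. For a state $\mu$, put $w_j^\pm=(1\pm\delta\varepsilon_j)w_j$ and

$$\Gamma(\mu)=\Psi(Q,w)-\tfrac12\Psi(Q,w^+)-\tfrac12\Psi(Q,w^-).$$

Equation (6) gives $\Gamma\le n\log2$. We now obtain a bound that does not involve $n$.

**LEMMA 3**

Every state satisfies $\Gamma(\mu)\le3+C\delta^2\ell(\mu)\log^2(e+\ell(\mu))$.

**Proof.** Let $N_0=\max\{1,\sup_\mu\Gamma(\mu)\sqrt{p(\mu)}\}$, which is finite. Fix a state $\mu_0$ with precision matrix $Q_0$, write $\ell_0=\ell(\mu_0)$, and put

$$L=5C_1\log(2+2\ell_0+2\log N_0).$$

We claim that

$$\Gamma(\mu_0)\le3+\delta^2L^2\ell_0.\tag{13}$$

This suffices. Multiplying (13) by $e^{-\ell_0/2}$ and taking the supremum over $\mu_0$ gives $N_0\le C\log^2(2+\log N_0)$. Hence $N_0\le C$, and (13) becomes the lemma.

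*Choice of a state.* Suppose that (13) fails. On the states with $Q\succeq Q_0$, consider

$$\Phi(\mu)=\Gamma(\mu)-\delta^2L^2D_Q(\mu)-\frac{p(\mu_0)}{p(\mu)}-\frac{\delta^2L^2}{64n^2}\log\frac{\det Q}{\det Q_0}.$$

This is a continuous function of $(Q,z_0)$, and the three subtracted terms are nonnegative. On a superlevel set, the last term bounds $Q$. The term containing $1/p(\mu)$ then bounds $z_0$, because $K$ is bounded. Hence $\Phi$ attains its maximum at some state $\mu$.

By (7), $\Phi(\mu)\ge\Phi(\mu_0)>2$. Thus $\Gamma(\mu)>2$, and (8) gives $T>1/2$. Moreover,

$$\frac{p(\mu_0)}{p(\mu)}\le\Gamma(\mu)\le\frac{N_0}{\sqrt{p(\mu)}},$$

so $\ell(\mu)\le2\ell_0+2\log N_0$. Choose coordinates in which $\mu$ is isotropic. By Lemma 2, the singular values $s_1\ge\dots\ge s_n$ of $J$ satisfy

$$\sum_is_i\le LT/5.\tag{14}$$

*Second variation.* Fix $y\in\mathbb R^n$. For a centered distribution $\rho$ with bounded support, define

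$$d\rho_t\propto\exp\{t\,y'z-\tfrac12t^2(y'z)^2\}\,d\rho.$$

Uniformly on the support,

$$d\rho_t/d\rho=1+t\,y'z+O(t^3).\tag{15}$$

In particular, $\mu_t$ is a state with precision $Q_t=Q+t^2yy'\succeq Q_0$. Its weights are $w_j(t)=w_j(1+t\,m_j'y)+O(t^3)$. The mean of $\rho_t$ is $t\Sigma_\rho y+O(t^3)$, so

$$h_j(\rho_t)=h_j(\rho)-t\,\nu_j'\Sigma_\rho y+O(t^3).$$

Suppose that $D_Q(\rho)<\infty$, and put $u=\Sigma_\rho y-Q^{-1}y$. By (15), the coefficients of $t^2$ in the first three terms of (5), evaluated at $(Q_t,\rho_t)$, are

$$\tfrac12y'\Sigma_\rho y,\qquad \tfrac12y'\Sigma_\rho y-\tfrac12y'\Sigma_\rho Q\Sigma_\rho y,\qquad-\tfrac12y'Q^{-1}y.$$

Their sum is $-\frac12u'Qu$.

Write $|x|_*^2=x'Q^{-1}x$. For positive numbers $d_j$, put $H_d=\sum_jd_jw_j\nu_jm_j'$. The coefficient of $t^2$ in

$$D_{Q_t}(\rho_t)+\sum_jd_jw_j(t)h_j(\rho_t)\tag{16}$$

is then

$$-\tfrac12u'Qu-(H_dy)'(u+Q^{-1}y)\le\tfrac12|H_dy|_*^2-(H_dy)'Q^{-1}y.\tag{17}$$

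For $\rho=\mu$ and $d_j=1$, equation (4) gives $Qu=-Hy$, so (17) is an equality. In this case (16) equals $\Psi(Q_t,w(t))$ by (7).

For $d_j=1\pm\delta\varepsilon_j$, take $\rho$ to be a centered minimizer for $\Psi(Q,w^\pm)$. Then (16) is at least $\Psi(Q_t,w^\pm(t))$, with equality at $t=0$, and $H_d=H\pm\delta J$.

Combining these three cases, $\Gamma(\mu_t)$ has a lower bound that agrees with it at $t=0$ and whose coefficient of $t^2$ is at least

$$\tfrac12|Hy|_*^2-\tfrac14|Hy+\delta Jy|_*^2-\tfrac14|Hy-\delta Jy|_*^2=-\tfrac12\delta^2|Jy|_*^2.$$

The coefficient of $t^2$ is $-\frac12|Hy|_*^2$ in $D_{Q_t}(\mu_t)$, and $|y|_*^2$ in $\log\det Q_t$. It is zero in $1/p(\mu_t)$. Indeed, $p(\mu)/p(\mu_t)$ is the ratio of the means of the tilting factor under $N(z_0,Q^{-1})$ and under $\mu$, which is $1+t\,y'z_0+O(t^3)$.

Since $\Phi$ is maximal at $\mu$, we conclude that

$$L^2|Hy|_*^2\le|Jy|_*^2+\frac{L^2}{32n^2}|y|_*^2\qquad\text{for all }y.\tag{18}$$

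*Contradiction.* Rotate the coordinates so that $Q={\rm diag}(q_i)$ with $q_1\le\dots\le q_n$. Then $H={\rm diag}(\lambda_i)$ with $\lambda_i=1-q_i$. Let $r$ be the number of indices with $\lambda_i\ge1/(4n)$. We have

$$\sum_{i\le r}\lambda_i\ge T-1/4\ge T/2.$$

On the span of the first $r$ coordinate vectors $e_1,\dots,e_r$, equation (18) gives $|Jy|_*\ge(L/2)|Hy|_*$. Hence, for $i\le r$, the vectors $Q^{-1/2}Je_1,\dots,Q^{-1/2}Je_i$ span a parallelepiped of volume at least $\prod_{l\le i}(L\lambda_l/2)q_l^{-1/2}$. The map $Q^{1/2}$ multiplies every $i$-dimensional volume by at least $\prod_{l\le i}q_l^{1/2}$. Therefore

$$\prod_{l\le i}s_l\ge\prod_{l\le i}(L\lambda_l/2)\qquad(i=1,\dots,r).$$

For nonincreasing positive sequences, inequalities between all partial products imply the same inequality between the sums (Weyl, 1949). Thus $\sum_is_i\ge LT/4$, contrary to (14). □

#### 3.2.5 COUNTERFACTUAL VARIANCE

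Write $\boldsymbol V$ as an affine function of a standard normal vector $z$. The observation becomes $\{z\in K\}$ for a convex set $K$. Let $\mu$ be the conditional distribution of $z$, with covariance $\Sigma\succ0$, and put

$$\Lambda=(1+\ell)\log^2(e+\ell),\qquad\ell=\log(1/p).$$

First suppose that $K$ is a bounded polytope. For a unit vector $\theta$, define

$$\lambda=(\theta'\Sigma^{-1}\theta)^{-1/2}\le1,\qquad S_\theta=\sum_jw_j|\nu_j'\theta|.$$

The compact convex set $\{E_\mu[\psi\,(z-\bar z)]:|\psi|\le1/2\}$ has support function $\frac12E_\mu|y'(z-\bar z)|$. By (L3), this is at least $\frac18(y'\Sigma y)^{1/2}$, so the set contains $\lambda\theta/8$. After subtracting its mean from the corresponding $\psi$, we obtain distributions $\rho^\pm=(1\pm\psi)\mu$ with means $\bar z\pm\lambda\theta/8$. They satisfy

$$h_j(\rho^\pm)\le h_j\mp\lambda\nu_j'\theta/8,\qquad\tfrac12D_I(\rho^+)+\tfrac12D_I(\rho^-)\le D_I(\mu)+\log2.$$

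The second inequality follows from (5), because $\rho^\pm\le2\mu$, their average is $\mu$, and their average covariance is at most $\Sigma$.

Choose $\varepsilon_j$ so that $\varepsilon_j\nu_j'\theta=|\nu_j'\theta|$. Using $\rho^\pm$ in the definition of $\Psi(I,w^\pm)$, together with (7), gives

$$\Gamma(\mu)\ge\delta\lambda S_\theta/8-\log2.$$

Lemma 3 with $\delta=1/(2\sqrt\Lambda)$ now yields

$$\lambda S_\theta\le C\sqrt\Lambda.\tag{19}$$

Let $z_\perp$ be the projection of $z$ on $\theta^\perp$. Given $z_\perp$, the variable $\theta'z$ is standard normal truncated to an interval. Let $f_-$ and $f_+$ be its densities at the two endpoints. Projecting the facets on $\theta^\perp$ shows that $E_\mu(f_-+f_+)=S_\theta$.

This conditional density is at most $2+f_-+f_+$. That is clear if its mode is an endpoint. Otherwise the interval contains $0$. If it contains $[0,1]$ or $[-1,0]$, the density is at most $2$. If it contains neither, the density is at most $e^{1/2}\min(f_-,f_+)$.

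A density bounded by $b$ has variance at least $1/(12b^2)$. Jensen's inequality and (19) therefore give

$$E_\mu{\rm var}(\theta'z\mid z_\perp)\ge\frac1{12(2+S_\theta)^2}\ge\frac{\lambda^2}{C\Lambda}.\tag{20}$$

Write the centered optimal residual in (2) as $y'(z-\bar z)$. We may assume $y\ne0$. Take $\theta=\Sigma y/|\Sigma y|$. The residual is uncorrelated with $\boldsymbol W$ under $\mu$, so $\boldsymbol W$ is constant along $\theta$ and is a function of $z_\perp$. Also $(y'\theta)^2\lambda^2=y'\Sigma y=v_{\rm lin}$. By (3) and (20),

$$v_{\rm opt}\ge(y'\theta)^2E_\mu{\rm var}(\theta'z\mid z_\perp)\ge\frac{v_{\rm lin}}{C\Lambda}.$$

For a general convex set $K$, exhaust its interior by increasing bounded polytopes $K_i$. Their probabilities and conditional moments converge, so the linear optima converge to $v_{\rm lin}$. The unrestricted optimum on $K_i$ is at most the conditional mean square of $U-E(U\mid\boldsymbol W,\mathcal E)$ on $K_i$, which converges to $v_{\rm opt}$. The inequality thus passes to the limit, and we have proved the following result.

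**THEOREM**

Consider a Gaussian linear structural equation model with $\tau_{yx}\ne0$, a set $\boldsymbol W$ of nondescendants of $X$, and a convex observation of probability $p>0$. Then, with $\ell=\log(1/p)$ and an absolute constant $C$,

$$v_{\rm opt}\le v_{\rm lin}\le C(1+\ell)\log^2(e+\ell)\,v_{\rm opt}.\qquad\square$$

### 3.3 PROPERTIES

The following properties describe the sharpness and scope of the theorem.

**(I)** A factor of order $\ell$ is necessary, even for interval observations. For $k\ge2$ and $t>0$, consider

$$W_i=Z_i-Z_k+t\epsilon_i\ \ (i<k),\qquad X=\epsilon_x,\qquad Y=X+\frac1k\sum_{i=1}^kZ_i+t\epsilon_y,$$

where the $Z_i$ and the $\epsilon$'s are independent standard normal variables. Observe $0\le Z_i<\infty$ for all $i$, so that $\ell=k\log2$.

Given this observation, the $Z_i$ are independent half-normal variables, and $U$ is uncorrelated with $\boldsymbol W$. Hence $v_{\rm lin}\ge(1-2/\pi)/k$. Under the plan

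$$g(\boldsymbol W)=\min(0,W_1,\dots,W_{k-1})-\frac1k\sum_{i<k}W_i,$$

the response converges in mean square to $\min_iZ_i$ as $t\to0$. This minimum has hazard rate at least $k\sqrt{2/\pi}$. It is therefore a $(\sqrt{\pi/2}/k)$-Lipschitz function of a standard exponential variable, and its variance is at most $\pi/(2k^2)$. Thus

$$\liminf_{t\to0}\frac{v_{\rm lin}}{v_{\rm opt}}\ge\frac2\pi\Big(1-\frac2\pi\Big)k>\frac\ell3.$$

**(II)** The theorem fails for general disjunctive knowledge, even for a union of two convex observations. Let $W,X,\epsilon_y$ be independent standard normal variables, and let $Y=X+\epsilon_y$. Observe

$$\{W\ge0,\ |Y-X-1|\le t\}\cup\{W<0,\ |Y-X+1|\le t\}.$$

As $t\to0$, the probability $p$ is of order $t$ and $v_{\rm lin}\to1-2/\pi$. The plan $g(W)=-{\rm sign}(W)$ gives $v_{\rm opt}\le t^2$. Hence the ratio is at least $c/p^2$ for small $t$.

**(III)** Point observations may be added. Conditioning on them leaves $\boldsymbol V$ Gaussian, possibly degenerate, which is all that section 3.2.5 requires. The theorem then holds with $p$ equal to the conditional probability of the convex observation, provided that this is positive.

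**(IV)** Several treatments may be used when $\boldsymbol W$ consists of nondescendants of all of them. Let $\boldsymbol\tau\ne0$ be the vector of their effects on $Y$ under joint intervention. Then $Y^*=Y-\boldsymbol\tau'\boldsymbol X+\boldsymbol\tau'\boldsymbol g(\boldsymbol W)$. Equations (2) and (3) hold with $U=Y-\boldsymbol\tau'\boldsymbol X$, and so does the theorem.

## 4 DISCUSSION

This paper examined how much is lost by restricting counterfactual plans to linear functions of nondescendants. In Gaussian models with convex observations, the worst possible ratio of variances is $(\log(1/p))^{1+o(1)}$ as $p\to0$, however large the path diagram may be. Consequently, the formula of Cai and Kuroki (2005), together with $p$, bounds the variance under every such plan from below.

Three questions remain. First, our upper and lower bounds differ by a factor of order $\log^2(e+\ell)$. This factor enters through Lemma 1, and we do not know whether it is needed. Second, we have not computed $C$, so the theorem gives an order of growth rather than a numerical guarantee. Third, the argument does not cover plans that use descendants of the treatment, or non-Gaussian disturbances.
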